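# Worst-Case Rates of Local Convergence in Discrete Optimization via Simulation: A Sharp Threshold at Dimension Twelve and Exact Exponents in Dimensions Five and Six

Claude

*Autonomous unpublished manuscript*

We study how many simulation observations are needed, in the worst case, to find an ε-local minimizer of an arbitrary objective function of $d$ integer variables. We assume independent observations and fixed, known bounds on their variance and on the initial optimality gap. Moving from neighbor to neighbor takes at most $\varepsilon^{-3+o(1)}$ observations. We prove that this exponent can be reduced if and only if $d\le 11$. We also determine the optimal exponent in dimensions five and six, where it equals $(7+\sqrt{249})/10$ and $(5+\sqrt{97})/6$, respectively. For $7\le d\le 11$ we bound the exponent but do not determine it.

Additional Key Words and Phrases: Random search, discrete stochastic optimization, local convergence, minimax rate

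## 1. INTRODUCTION

In discrete optimization via simulation (DOvS), the decision variables are integers and the objective function is the mean of a simulation output. Without structural assumptions, a guarantee of global optimality requires simulating every feasible solution. Algorithms such as COMPASS [Hong and Nelson 2006] therefore aim at local optimality, which can be tested by simulating one solution and its neighbors [Xu et al. 2010].

Hong and Nelson [2007] give mild conditions under which a random-search algorithm converges to the set of local minimizers. Under further assumptions, including a unique local minimizer, they also prove a central limit theorem for the estimated optimal value. That theorem describes an algorithm after it has settled on the minimizer, and does not account for the effort spent getting there. Their framework leaves the sampling scheme to the designer, in the expectation that sophisticated schemes will reduce this effort. In this article we ask how large a reduction is possible.

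The natural benchmark is neighbor descent, which makes $O(\varepsilon^{-1})$ moves with about $\varepsilon^{-2}$ observations each. Assume independent observations, bounded variance, and a bounded initial optimality gap. We show that random search improves on the benchmark by a power of ε, uniformly over all objective functions and feasible regions, when $d\le 11$. When $d\ge12$, no algorithm does. In dimensions five and six we obtain the exact exponent.

Finite-time bounds for DOvS are known under convexity assumptions on lattices [Zhang et al. 2023] and graphs [Nguyen et al. 2019]. Du and Hong [2026] give minimax lower bounds for continuous problems. Local search without convexity has been studied mainly with exact function values [Aldous 1983; Aaronson 2006; Zhang 2006; Sun and Yao 2009]. Noise changes the problem because comparisons have unequal prices: a very poor solution is far cheaper to reject than a nearly competitive one. We know of no published result that determines the minimax exponent in this setting.

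Our proofs borrow several tools. The lower bound adapts the relational adversary method of Aaronson [2006] and the clock coordinate of Zhang [2006]. Nested random paths with resampled suffixes also appear in work on stationary points [arXiv:2612.42959]. The upper bounds use the warm start of Aldous [1983], successive elimination [Even-Dar et al. 2006], and distance penalties in the manner of Ekeland [1974]. Bounding a component of low points by a sample minimum, as in Lemma 4.2, is also done in [arXiv:2612.46252].

Section 2 states the main result, and Section 3 proves the lower bound. Section 4 presents an algorithm, and Section 5 derives inequalities that any slow run of it must satisfy. Section 6 shows that these inequalities are contradictory, which proves the upper bounds.

## 2. THE PROBLEM AND THE MAIN RESULT

Consider the DOvS problem

$$\min_{x\in\Theta}\ g(x)=\mathrm E[G(x)],$$

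where $\Theta\subset\mathbb Z^d$ is a known finite or infinite set and a starting solution $x_0\in\Theta$ is given. Two points are *neighbors* if their Euclidean distance is 1. We call $x$ an *ε-local minimizer* if $g(x)\le g(y)+\varepsilon$ for every neighbor $y\in\Theta$. Throughout, $\|\cdot\|$ is the maximum norm, and $C$ denotes constants that depend only on $d$.

*Assumption 1.* $g(x_0)-\inf_\Theta g\le\Delta$ for a known $\Delta>0$.

*Assumption 2.* All observations are independent. Those at $x$ are identically distributed, with mean $g(x)$ and variance at most a known $\sigma^2>0$.

An algorithm may be randomized and may choose the location of each observation adaptively. Let $T_d(\varepsilon)$ be the least $T$ with the following property. For every $\Theta$ and $x_0$, some algorithm takes at most $T$ observations and returns an ε-local minimizer with probability at least $3/4$ whenever Assumptions 1 and 2 hold.

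For $5\le d\le12$, let $\alpha_d$ be the positive root of

$$d\alpha^2+(d+8)\alpha+16-4d=0. \tag{1}$$

Then $\alpha_d\le\alpha_{12}=1$. For $d>12$, let $\alpha_d=1$.

**THEOREM 2.1.** *Fix $d$, $\sigma$, and $\Delta$, and let $\varepsilon\to0$.*

(a) *If $d\le11$, there is a $\delta_d>0$ such that $T_d(\varepsilon)=O(\varepsilon^{-3+\delta_d})$. If $d\ge12$, then $T_d(\varepsilon)=\varepsilon^{-3+o(1)}$.*

(b) *If $d\in\{5,6\}$, then $T_d(\varepsilon)=\varepsilon^{-(2+\alpha_d)+o(1)}$, where*

$$2+\alpha_5=\frac{7+\sqrt{249}}{10}\approx2.278,\qquad 2+\alpha_6=\frac{5+\sqrt{97}}{6}\approx2.475.$$

(c) *For every $d\ge5$ and all sufficiently small ε,*

$$T_d(\varepsilon)\ \ge\ \frac{\sigma^2}{\varepsilon^2}\,\frac{(\Delta/\varepsilon)^{\alpha_d}}{\log^C(\Delta/\varepsilon)}.$$

*Remark.* The problems used for part (c) have $\Theta=\mathbb Z^d$, normal noise, finite level sets, and a unique local minimizer. They satisfy Assumptions 1–5 of Hong and Nelson [2007].

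## 3. A LOWER BOUND FOR ALL ALGORITHMS

A *landscape* of height $D$ on a finite set $A\subset\mathbb Z^d$ is a function $f:A\to[0,D]$ with a distinguished point, its *sink*. Every other point must have a neighbor in $A$ at which $f$ is smaller by at least 1.

An *$(A,P,D,V)$-family* consists of an exchangeable pair $(\omega,\omega')$ of finitely valued random labels, and a landscape $f_\omega$ of height $D$ on $A$ for each label. We require that, given $\omega$, the sink of $f_{\omega'}$ is uniform on $P$ and

$$\mathrm E\big[(f_\omega(x)-f_{\omega'}(x))_+^2\mid\omega\big]\le V\quad\text{for all }x\in A. \tag{2}$$

We call $\omega'$ the *partner* of $\omega$.

**LEMMA 3.1.** *If there is an $(A,P,D,V)$-family with $0\in A$, $|P|\ge2$, and $2\varepsilon D\le\Delta$, then $T_d(\varepsilon)\ge\sigma^2/(64\varepsilon^2V)$.*

PROOF. Let $\Theta=\mathbb Z^d$ and $x_0=0$, and let the noise be $N(0,\sigma^2)$. Put $g_\omega=2\varepsilon f_\omega$ on $A$ and $g_\omega(x)=2\varepsilon(D+\|x\|_1)$ elsewhere. The sink is the only ε-local minimizer.

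Let $\mathbb P_g$ be the law of the run of a successful algorithm with budget $T$, and let $N(x)$ be its number of observations at $x$. Write $g=g_\omega$ and $g'=g_{\omega'}$. By the chain rule for relative entropy (see, e.g., Kaufmann et al. [2016]),

$$\mathrm{KL}(\mathbb P_g\,\|\,\mathbb P_{\min(g,g')})=\frac1{2\sigma^2}\sum_x\mathrm E_g[N(x)]\,(g(x)-g'(x))_+^2.$$

By Eq. (2), this has mean at most $2T\varepsilon^2V/\sigma^2$. By exchangeability, the same holds with $g$ and $g'$ interchanged. Pinsker's, Jensen's, and the triangle inequalities then bound the mean total variation distance between $\mathbb P_g$ and $\mathbb P_{g'}$ by $2\varepsilon\sqrt{TV}/\sigma$. The sinks differ with probability at least $1/2$, and when they do, the distance is at least $1/2$. Hence $2\varepsilon\sqrt{TV}/\sigma\ge1/4$. □

Landscapes can be *stacked*. Let $f_0,\dots,f_k$ be landscapes of heights $D_j$ on sets $A_j\subset A_0$, and suppose that the sink of $f_j$ lies in $A_{j+1}$ for $j<k$. Define $f(x)=f_j(x)+\sum_{i>j}D_i$, where $j$ is the last index with $x\in A_j$. A later piece never raises a value, so $f$ is a landscape of height $\sum D_j$ whose sink is that of $f_k$. A simple path is a landscape when its value is the number of steps remaining.

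Given an $(A,P,D,V)$-family with $0\in A$, we build a new family as follows. Its label is a vector $(\tau_0,\omega_1,\tau_1,\dots,\omega_J,\tau_J)$ of independent entries, where each $\omega_k$ is a label of the given family. For $k\le J$, a point $y_k$ is determined by $\tau_0,\dots,\tau_{k-1}$. A last point $y_{J+1}$ is determined by $\tau_J$ and is uniform on a set $P^*$.

The first piece is a landscape on a fixed set $A^*$, determined by its sink $y_1$. Then, for $k=1,\dots,J$, we stack two pieces: *copy $k$*, which is $f_{\omega_k}$ translated by $y_k$, and *path $k$*, which runs from the sink of that copy to $y_{k+1}$. All pieces lie in $A^*$ and are assigned deterministic heights, with sum $D^*$.

To form the partner, choose $i$ uniformly from $\{1,\dots,J\}$. Keep the entries before $\omega_i$, replace $\omega_i$ by its partner, and redraw all later entries.

**LEMMA 3.2.** *Suppose that no point lies in more than two copies. Suppose also that, given the label, each point has probability at most $\theta$ of lying in a piece of the partner that comes after copy $i$. Then the construction is an $(A^*,P^*,D^*,V^*)$-family with $V^*=2V/J+(D^*)^2\theta$.*

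PROOF. The pair is exchangeable for each $i$, and the partner's sink is drawn afresh. If $x$ lies in a later piece of the partner, its value falls by at most $D^*$. Otherwise it can fall only if $x$ is in copy $i$, and then by at most the fall within that copy. This is possible for at most two values of $i$. □

Our paths correct the coordinates one at a time, in the order $1,\dots,d$ unless stated otherwise. Suppose that the $2d$ coordinates of the endpoints are independent. Let $s_j$ and $t_j$ be the largest point probabilities of coordinate $j$ of the start and the end. Then

$$\Pr\{x\text{ is on the path}\}\le\sum_{j=1}^d\ \prod_{k<j}t_k\prod_{k>j}s_k. \tag{3}$$

**LEMMA 3.3.** *Let $5\le d\le12$ and $a=\alpha_d$. For all large $L$ there is a $(Q,Q,L\log^CL,L^{-a}\log^CL)$-family with $0\in Q$ and $|Q|\ge2$.*

PROOF. For $L\ge1$ define

$$L'=\max\{L,L^{(2a+4)/(d-1)}\},\qquad u=\lceil L^{(2a+4)/(d-1)}\rceil,\qquad P_L=\{0\}\times[0,u)^{d-1}.$$

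We construct recursively an $(A_L,P_L,K_LL',B_LL^{-a})$-family with $K_L\ge1$, $0\in A_L\subset[0,2L')^d$, and $|A_L|\le CL^{2a+4}$. For bounded $L$, take $A_L=P_L$, the $\ell_1$ distance to a uniform sink, and an independent partner.

For large $L$, let

$$M=L^{2/(a+4)},\quad q=M^{2a+4}=M^aL^2,\quad r=\lceil2q^{2/d}\rceil,\quad J=\lceil L/r\rceil.$$

Eq. (1) says that $(4a+8)/d=2-a/2-a^2/2$, which is at least 1. It follows that

$$r\ge2M',\qquad J\asymp(L/M)^a,\qquad J^2r^d\asymp L^{2a+4}.$$

*First step.* Let $\xi_k$ and $\xi_k'$ be independent lazy reflecting random walks on $\{0,\dots,\nu-1\}$, where $\nu=\lceil\sqrt J\rceil$. Given time $i$, the pair has point probabilities at most $C/(k-i)$ at each time $k\in(i,J]$. Apply Lemma 3.2 to the family for $M$, with

$$y_k=r\,(k-1,\xi_k,\xi_k',0,\dots,0)+\zeta_k,$$

where the $\zeta_k$ are independent and uniform on $[0,r)^d$. Take

$$A^*=P^*=Q=[0,(J+1)r)\times[0,(\nu+1)r)^2\times[0,2r)^{d-3},$$

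and let the first piece be the $\ell_1$ distance to $y_1$. Then $D^*\le CK_ML$.

To bound $\theta$, fix $x$. Apart from path $J$, only pieces with $O(1)$ indices $k$ can contain $x$, and these indices are determined by its first coordinate. The probabilities of containing $x$ are bounded as follows, using Eq. (3) for the paths.

- Copy $k>i$ has probability at most $C|A_M|r^{-d}/(k-i)\le C/(q(k-i))$.
- Path $k$, with $i<k<J$, has probability at most $Cr^{1-d}/(k-i)\le C/(q(k-i))$.
- Path $i$ starts uniformly on a translate of $P_M$, so it has probability at most $d/q$.
- Path $J$, when $i<J$, has probability at most $dr^{1-d}\le C/(Jq)$.

Averaging over $i$ gives $\theta\le C\log L/(Jq)$. Since $L^2/q=M^{-a}$,

$$V^*\le C(B_M+K_M^2\log L)L^{-a}.$$

*Second step.* Apply Lemma 3.2 to this new family with a single copy, $y_1=0$, $P^*=P_L$, and $A^*=A_L=Q\cup P_L$. The first piece is $\|x\|_1$, and the path corrects the coordinates in reverse order. The total height is at most $CK_ML'$.

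Let $n_1\ge\dots\ge n_d$ be the sides of $Q$. The terms in Eq. (3) are now $u^{j-d}/(n_1\cdots n_{j-1})$. They are log-convex in $j$, so the largest is at $j=1$ or $j=d$. Thus $\theta\le CL^{-2a-3}$. Since $(L')^2\le L^{a+2}$, we may take

$$K_L=CK_M,\qquad B_L=C(B_M+K_M^2\log L).$$

The recursion has depth $O(\log\log L)$, so both quantities are at most $\log^CL$. The family of the first step proves the lemma. □

Lemmas 3.1 and 3.3, with $L=(\Delta/\varepsilon)/\log^C(\Delta/\varepsilon)$, prove Theorem 2.1(c). For $d>12$, regard the twelve-dimensional family as a family in $\mathbb Z^d$.

## 4. A RANDOM-SEARCH ALGORITHM

### 4.1 The Estimation Scheme

We first separate estimation from search. An *instance* consists of a set $S\subset\mathbb Z^d$, a function $f$ on $S$, a start $x\in S$, and a fixed table of estimates $f_h(y)$ with $|f_h(y)-f(y)|\le h$. Reading an entry of *accuracy* $h$ costs $h^{-2}$. A *solution* is a 1-local minimizer $y$ with $f(y)\le f(x)$.

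An instance has *size* $\ell$ if $f(x)-\inf f\le\ell$ and only accuracies $h\le\ell$ may be used. An algorithm for such instances must return a solution or give up, and may give up with probability at most $1/10$. Let $\alpha$ be the infimum of the $c\ge0$ such that all instances of size $\ell$ in dimension $d$ can be solved at cost $O(\ell^c)$.

A *neighbor step* reads the current point and its neighbors with accuracy $1/8$. If some neighbor's estimate is lower by more than $3/4$, the step moves there, and $f$ falls by more than $1/2$. Otherwise the current point is a 1-local minimizer. Hence $\alpha\le1$.

**LEMMA 4.1.** $T_d(\varepsilon)\le\varepsilon^{-2-\alpha-o(1)}$.

PROOF. Let $f=g/\varepsilon$ and $\ell=\Delta/\varepsilon$. Compute each entry when it is first requested, as a median of sample means, and store it. By Chebyshev's and Hoeffding's inequalities,

$$O\big((1+\sigma^2h^{-2}\varepsilon^{-2})\log\ell\big)=O\big((\Delta^2+\sigma^2)\varepsilon^{-2}h^{-2}\log\ell\big)$$

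fresh observations make it accurate except with probability $\ell^{-4}$. At most $\ell^{3+o(1)}$ entries are read. With probability $1-o(1)$, the run therefore agrees with the run on the table whose inaccurate entries are replaced by true values. □

It remains to bound $\alpha$. We may suppose that $\alpha>0$.

### 4.2 Subroutines

Let $\beta=\alpha/(2\alpha+4)$.

**LEMMA 4.2.** *The following tasks can be performed, giving up with probability at most $1/10$, with no bound on the range of $f$.*

(a) *At cost $D^{\alpha+o(1)}$ and with accuracies $O(D)$, find a point $y$ and certify either that it is a solution or that $f(y)\le f(x)-D$.*

(b) *If $|S|\le N$, find a solution at cost $N^{\beta+o(1)}$ and with accuracies $O(N^{1/(2\alpha+4)})$.*

PROOF. (a) Let $t=f_1(x)-D-4$, and find a solution $y$ for the function $\max(f,t)$. If $f_1(y)>t+2$, then $f(y)>t+1$, so $y$ is a solution for $f$. Otherwise $f(y)\le t+3\le f(x)-D$.

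(b) Let $L=N^{1/(2\alpha+4)}$. To *improve* a point over a set $Z$, read the point and all of $Z$ with accuracy $L$. Move to the best estimate if it is lower by at least $2L$. This does not increase $f$, and it ends at a value of at most $\min_Zf+4L$.

Improve $x$ over $\lceil100\sqrt N\rceil$ uniform samples to get $y_0$. Except with probability $e^{-100}$, fewer than $\sqrt N$ points have value below $f(y_0)-4L$. Apply (a) from $y_0$ with $D=10L$ to get $y_1$, and stop if $y_1$ is certified to be a solution.

Otherwise find the component $A$ of $y_1$ in $\{y:f_L(y)\le f_L(y_1)+2L\}$. Its points have value at most $f(y_0)-6L$, so $|A|\le\sqrt N$. Its outside neighbors have value above $f(y_1)$. Improve $y_1$ over $A$, and solve the resulting instance of size $4L$ on $A$. The result is also a solution on $S$.

The total cost is $O(\sqrt N/L^2)+L^{\alpha+o(1)}=N^{\beta+o(1)}$. Repetition reduces the probability of giving up. □

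Define $F_x(y)=2f(y)+\|y-x\|$. A 1-local minimizer of $F_x$ is a 1-local minimizer of $f$.

*Remark.* Applying (b) to $F_x$ on the ball of radius $2\ell+1$ shows that $\alpha>0$ is impossible when $d\le4$, since it would give $\alpha\le d\beta<\alpha$.

The next lemma shows that a set is either cheap to enclose from inside or easy to find from outside. Part (a) combines multiplicative edge weights [Garg and Könemann 2007] with region growing [Leighton and Rao 1999]. Part (b) is a level-set argument of the kind used by Andersen et al. [2006].

Let $W$ be a graph with at most $N\ge2$ vertices and degrees at most $2d$, and let $x\in\Lambda\subset W$. *Opening* a vertex reveals its neighbors and costs 1. *Testing* a vertex reveals whether it is in $\Lambda$ and costs $b\ge1$. Writing $\partial U$ for the set of edges leaving $U$, define

$$\operatorname{cap}_W(\Lambda)=\min\{|U|+b|\partial U|:\Lambda\subset U\subset W\}.$$

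This quantity does not decrease when $W$ is enlarged.

**LEMMA 4.3.** (a) *Starting from $x$, one can find a set $U\ni x$ with no edge to $\Lambda\setminus U$. Both the cost and $|U|$ are $O((b+\operatorname{cap}_W(\Lambda))\log^2N)$.*

(b) *Consider a walk that crosses each incident edge at rate $b^2$, tests its position at rate $b$, and stops at rate 1. Its expected cost is $O(b^2)$. If $\phi(y)$ is the probability that the walk from $y$ tests a point of $\Lambda$, then $\sum_y\phi(y)\ge\operatorname{cap}_W(\Lambda)/C$.*

PROOF. (a) Give each edge length $1/N$, and set $A=\{x\}$. Repeat the following two operations until $A$ is empty.

First, while some unopened vertex is at distance less than 1 from $A$, open the nearest one. Multiply the lengths along a shortest path to it by $1+1/b$.

Second, choose a ball $B$ about $A$, of radius less than 1, for which $|\partial B|$ is at most $C\log N$ times the total length of the edges meeting $B$. Such a radius exists, since otherwise $1/N+\int_0^t|\partial B(t')|\,dt'$ would grow beyond the total edge length before $t=1$. Test the outer endpoints of $\partial B$. Delete $B$ and the endpoints that are not in $\Lambda$, and let $A$ consist of the other endpoints.

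The union $U$ of the balls has the required property. To bound the cost, let $U^*$ attain the minimum in the definition of cap. An edge is lengthened only while its length is below 1, and hence $O(b\log N)$ times. Each opening outside $U^*$ lengthens an edge of $\partial U^*$. The number of openings is therefore $k\le|U^*|+O(b\log N)|\partial U^*|$. The total length never exceeds $d+k/b$, and each edge is charged to at most one ball. There are thus $O((1+k/b)\log N)$ tests.

(b) The cost bound is immediate. Conditioning on the first event gives

$$b^2\sum_{z\sim y}(\phi(y)-\phi(z))+\phi(y)=b\,\mathbf 1_\Lambda(y)(1-\phi(y)).$$

Summing over $y$ gives $Z:=\sum\phi=b\sum_\Lambda(1-\phi)$. Multiplying by $\phi(y)$ before summing gives

$$b^2\sum_{\text{edges}}(\phi(y)-\phi(z))^2+\sum\phi^2\le Z.$$

Let $U=\{\phi^2>t\}$ with $t$ uniform on $(0,1/4)$. Then $\mathrm E|U|\le4Z$. By the Cauchy–Schwarz inequality,

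$$\mathrm E|\partial U|\le4\sum_{\text{edges}}|\phi(y)^2-\phi(z)^2|\le8\sqrt d\,Z/b.$$

Finally, $|\Lambda\setminus U|\le2Z/b$. For some $t$, the set $U\cup\Lambda$ therefore shows that $\operatorname{cap}_W(\Lambda)\le CZ$. □

### 4.3 The Sampling Scheme

Fix a small $\eta$ with $1/\eta$ an integer, and round $\ell$ up so that $\ell^\eta$ is an integer. Exponents of scales range over $\Gamma=\{0,\eta,\dots,1\}$. The *$s$-cells* are the cubes of side $\ell^s$ in the standard tiling. Let $\mathcal C_s(x)$ be the part of $S$ in the $s$-cell of $x$ and the $3^d-1$ cells around it.

Let $\gamma=1/(1+\eta/2)$. The *slack* of a move from $x$ to $y$ is

$$f(x)-f(y)-\tfrac12\|x-y\|^\gamma.$$

Every move of the algorithm will have nonnegative slack. By subadditivity, so does any sequence of its moves. Neighbor steps, and moves that do not increase $F_x$, have this property.

We use three operations.

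- To *sample* a set with density $p$, include each of its points independently with probability $\min(p,1)$.
- To *sieve* a set to width $\ell^h$, run through the accuracies $e=2^j\ell^h\le\ell$, $j\ge0$, in decreasing order. At each, discard the points whose estimate exceeds the least remaining estimate by more than $20e$.
- To *select* from a list with accuracy $e$, read the current point and the list with that accuracy. Among the points with estimated slack at least $2e$, if any, move to the one with the lowest estimate.

In a sieve, a point whose value exceeds the minimum by $u$ costs

$$O\big(\ell^{-2}+\max(u,\ell^h)^{-2}\big). \tag{4}$$

It survives if $u\le18\ell^h$, and only if $u\le22\ell^h$. To *screen* $y$ means to sieve the pair $\{x,y\}$, where $x$ is the current point.

A *probe* from $x$ is one of the following procedures.

**P1.** Apply Lemma 4.2(a) to $F_x$ with $D=4\ell^w$. Halt if a solution is certified, and otherwise move to the point found.

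**P2.** Sample $\mathcal C_s(x)$, add $x$, sieve to width $\ell^s$, and select with accuracy $\ell^{s-2\eta}$.

**P3.** For $s\le s'\le h$, sample $\mathcal C_{s'}(x)$ and screen the sample to width $\ell^h$. Sample afresh each set $\mathcal C_s(\cdot)$ that contains a survivor, and sieve that sample to width $\ell^{s'}$. Abandon any such sieve that exceeds a given cost limit. Select from the survivors of the completed sieves with accuracy $\ell^{s'-2\eta}$.

**P4.** For $w\le H$, let $B$ be the ball in $S$ of radius $4\ell^w$ about $x$. Put $E=\ell^H$, $e=\ell^{w-\eta}$, $b=(E/e)^2$, and

$$W_x=\{y\in B:f_E(y)\le f_E(x)+10E\},$$
$$\Lambda_x=\{y\in B:f_e(y)+\tfrac12\|y-x\|\le f_e(x)+2e\}.$$

Find $U$ by Lemma 4.3(a), whose unit of cost is now $O(E^{-2})$. Find a solution $y$ for $F_x$ on $U$ by Lemma 4.2(b). Halt at $y$ if $\|y-x\|<4\ell^w$, and otherwise move to $y$.

**P5.** With $E$, $e$, and $b$ as in P4, sample $\mathcal C_{w+\eta}(x)$ and screen the sample to width $E$. Let

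$$W=\{y\in\mathcal C_{w+\eta}(x):f_E(y)\le f_E(x)+12E\}.$$

From each survivor in $W$, run the walk of Lemma 4.3(b) on $W$, recording the positions to be tested. Select from these with accuracy $e$.

Halting in P4 is correct because $\Lambda_x$ contains every $y\in B$ with $F_x(y)\le F_x(x)$. Unless they give up, P1 and P4 either halt or lower $f$ by at least $2\ell^w$.

Each probe also has a budget $c\in[1,\ell^2]$ at which it is aborted. Densities, cost limits, and budgets are powers of two between $\ell^{-C}$ and $\ell^C$. There are thus $\ell^{o(1)}$ probes in all.

**The Algorithm**

*Step 0.* Start at the given point.

*Step 1.* Choose a probe uniformly at random. If its budget is $c$, run it with probability $1/c$.

*Step 2.* Take a neighbor step. Halt if it certifies a local minimizer, and otherwise go to Step 1.

Each iteration has expected cost $O(1)$. Normalize $f$ so that $\inf f=0$. We say that a probe *passes level $t$ from $x$* if $f(x)>t$ and, with probability at least $1/2$, the probe from $x$ either halts or reaches a value of at most $t$.

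**LEMMA 4.4.** *With probability $1-o(1)$, the following holds for every probe and every integer $t\in[-1,\ell]$. At most $c\ell^{o(1)}$ iterations start at points from which the probe passes level $t$, where $c$ is its budget.*

PROOF. Each such iteration is the last of its kind with conditional probability at least $\ell^{-o(1)}/c$. Combine the geometric tail bound with a union bound. □

## 5. THE PROFILE OF A SLOW RUN

By the definition of $\alpha$, there is a sequence of instances with $\ell\to\infty$ on which the algorithm takes at least $\ell^{\alpha-o(1)}$ iterations with probability at least $1/20$. For each, fix such a run that also satisfies Lemma 4.4. Let $X^0$ be the set of points at which its iterations start.

Partition $X^0$ by $s$-cells, and also by *$s$-windows*, the sets $\{j\ell^s\le f<(j+1)\ell^s\}$. Let

$$\mathcal V_x(h,s)=\{y\in\mathcal C_s(x):f(y)\le f(x)+\ell^h\}.$$

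**LEMMA 5.1.** *Along a subsequence, there are sets $X\subset X^0$ and exponents $m(s)$, $n(s)$, $v(h,s)$ as follows. Each $s$-cell meeting $X$ contains $\ell^{m(s)+o(1)}$ of its points. Each $s$-window meeting $X$ contains $\ell^{n(s)+o(1)}$ of its points. For all $x\in X$, $|\mathcal V_x(h,s)|=\ell^{v(h,s)+o(1)}$. Moreover:*

(a) *$\alpha-1+s\le n(s)\le\alpha s$, and $0\le n(s')-n(s)\le s'-s$ for $s\le s'$;*

(b) *$n(s-\eta)\le m(s)$ and $v(h,s)\le ds$;*

(c) *$a(h,s):=v(h,s)-m(s)$ is nonnegative and nondecreasing in both arguments.*

PROOF. For each point, record to within a factor of two the sizes of its sets $\mathcal V_x(h,s)$ and of its classes in the $k=2|\Gamma|$ partitions. There are $R=\ell^{o(1)}$ possible records. Keep the points with the most common record. Then repeatedly delete any class that has fallen below $1/(2kR)$ of its recorded size, taken as the lower end of its range. This deletes at most $|X^0|/(2R)$ points. The remaining set $X$ has at least $\ell^{\alpha-o(1)}$ points, and the exponents converge along a subsequence.

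In (a), the bound $n(s)\le\alpha s$ follows from Lemma 4.4 applied to P1. The other inequalities follow by counting windows.

For (b), nonnegative slack implies that the points of $X$ in an $(s-\eta)$-window have diameter at most $\ell^s$. The bound on $v$ is the volume of a cell.

For (c), let $x$ be the highest point of $X$ in an $s'$-cell. Then $\mathcal V_x(h,s')$ contains all points of $X$ in that cell. For $s\le s'$, it also contains a set $\mathcal V_{x'}(h,s)$ from each of $\ell^{m(s')-m(s)+o(1)}$ subcells. These sets overlap at most $3^d$ times. □

From now on, $\lesssim$ and $\gtrsim$ denote inequalities that hold up to an additive $O(\eta)$. Define

$$\psi(h,s)=\max\Big\{ds-2,\ \max_{h'\ge h}[v(h',s)-2h']\Big\},\qquad\psi(s)=\psi(s,s).$$

Let $x\in X$, and sample $\mathcal C_s(x)$ with density $p$. By Eq. (4), screening the sample to width $\ell^h$ has expected cost at most $p\ell^{\psi(h,s)+O(\eta)}$. The same bound covers sieving, on the event that the sieved set contains a point of value at most $f(x)+\ell^h$.

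Call $s$ *active* if $n(s-2\eta)<m(s)$. For an active $s$, order the points of $X$ in an $s$-cell by decreasing value, and divide them into five nearly equal groups $X_1,\dots,X_5$. With $e=\ell^{s-2\eta}$, call $y$ a *target* if

$$f(y)+\tfrac12\|y-x''\|\le f(x'')+4e\quad\text{for some }x''\in X_5.$$

**LEMMA 5.2.** *Let $s$ be active. Suppose that from every $x\in X_1$ a probe has expected cost at most $\ell^c$ and ends by selecting with accuracy $e$. Suppose that, with probability $1-o(1)$, its list contains a target, or contains the result of sieving to width $\ell^s$ a subset of $\mathcal C_s(x)$ that includes a target. Then $\max(c,0)\gtrsim m(s)$.*

PROOF. Fix $x'\in X_3$. For $x\in X_1$ and $x''\in X_5$, let $D_1=f(x)-f(x')$ and $D_2=f(x')-f(x'')$. Since $s$ is active, $X_2$ and $X_4$ each meet an unbounded number of $(s-2\eta)$-windows. Thus $D_1/e$ and $D_2/e$ tend to infinity. Nonnegative slack gives

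$$\tfrac12\|x-x''\|^\gamma\le\big(D_1^{1/\gamma}+D_2^{1/\gamma}\big)^\gamma\le D_1+D_2-(2-2^\gamma)\min(D_1,D_2).$$

Consequently, for large $\ell$, a move from $x$ to any target has slack greater than $4e$. If a sieve discards a target, it retains a point that is lower by at least $18\ell^s$ and within distance $2\ell^s$ of $x$. That point also has slack greater than $4e$.

Selection therefore reaches a value of at most $f(x'')+6e\le\lfloor f(x')\rfloor$. With a budget of order $\max(1,\ell^{c+\eta})$, the probe passes this level from every point of $X_1$. Now apply Lemma 4.4. □

**LEMMA 5.3.** *Let $s$ be active, and put $r=s-2\eta$ and $A=a(r,r)$.*

(a) $\psi(s)\gtrsim A+2m(s)$.

(b) *Suppose that $\psi(s)=v(h,s)-2h$ with $h<1$, and that $s'\in[s,h]$ is active. Then*

$$\psi(s')\gtrsim a(h,s)+2m(s')\qquad\text{or}\qquad a(h+\eta,s')\gtrsim A+2h+m(s').$$

PROOF. Since $m>0$ at an active scale, the proof of Lemma 5.2 also excludes $c<-\eta$. Its conclusion may therefore be read as $c\gtrsim m(s)$.

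(a) The sets $\mathcal V_{x''}(r,r)$, for $x''\in X_5$, consist of targets. Their union has at least $\ell^{m(s)+A-o(1)}$ points. Use P2 with density of order $\ell^{\eta-m(s)-A}$. Selection costs at most $O(\ell^{4\eta})$ times the sieve cost of the survivors. Lemma 5.2 gives $\psi(s)-m(s)-A\gtrsim m(s)$.

(b) Form the five groups in an $s'$-cell. Call an $s$-subcell *good* if it contains at least $\ell^{m(s)-\eta}$ points of $X_5$. There are at least $\ell^{m(s')-m(s)-o(1)}$ good subcells. The set $\mathcal C_s(\cdot)$ of each contains at least $\ell^{m(s)+A-\eta-o(1)}$ targets, obtained as in (a).

Use P3 with first density of order $\ell^{\eta-m(s')-a(h,s)}$. With probability $1-o(1)$, the sample meets $\mathcal V_{x''}(h,s)$ for some $x''\in X_5$ in a good subcell, and that point survives screening. The cost of this stage has exponent

$$\lesssim\psi(s')-m(s')-a(h,s).$$

The expected number of survivors has exponent $\lesssim a(h+\eta,s')-a(h,s)$.

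Take the second density of order $\ell^{2\eta-m(s)-A}$. The second sample in the good subcell then contains one of its targets with probability $1-o(1)$. Apply the sieve cost bound at the highest point of $X_5$ in that subcell. It shows that, with probability $1-o(1)$, the sieve finishes within a cost limit of exponent

$$\psi(s)-m(s)-A+O(\eta)=a(h,s)-2h-A+O(\eta).$$

The whole second stage thus has cost exponent $\lesssim a(h+\eta,s')-2h-A$. By Lemma 5.2, one of the two stages has exponent $\gtrsim m(s')$. □

**LEMMA 5.4.** *Suppose that $n(w-\eta)<n(w)=\kappa$, that $\beta(\kappa+2)<\kappa$, and that $w\le H<1$. With $s=w+\eta$,*

$$\psi(H,s)\gtrsim m(s)+\kappa+2H\qquad\text{or}\qquad a(H+\eta,s)\gtrsim\kappa+4w.$$

PROOF. Call $x$ *small* if $\operatorname{cap}_{W_x}(\Lambda_x)\le\ell^{\kappa+2H-\eta}$. From a small point, P4 has cost exponent at most $\max\{0,\kappa-\eta,\beta(\kappa+2)\}<\kappa$. By Lemma 4.4, small points make up a vanishing fraction of $X$ in every $w$-window.

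The scale $s$ is active, since $m(s)\ge\kappa$. Hence some $s$-cell has a point $x''\in X_5$ that is not small. All points of $\Lambda_{x''}$ are targets. For $x\in X_1$, the graph $W$ of P5 contains $W_{x''}$.

Use P5 with density $p$ of order $\ell^{2\eta-\kappa-2H}$. By Lemma 4.3(b), it misses $\Lambda_{x''}$ with probability at most $\exp(-p\sum\phi)=o(1)$. Screening has cost exponent $\lesssim\psi(H,s)-\kappa-2H$. The walks cost $O(p|W|b^2\ell^{-2H})$, which has exponent $\lesssim v(H+\eta,s)-\kappa-4w$. As in the preceding proof, one of these exponents is $\gtrsim m(s)$. □

## 6. RATES OF CONVERGENCE

**THEOREM 6.1.** *If $d\le11$, then $\alpha<1$.*

PROOF. Suppose that $\alpha=1$. Then $n(s)=s$ and $m(s)\ge s-\eta$, so every $s\ge2\eta$ is active. We work at scales $s$ between $25^{-25}$ and $1/6$. There the $O(\eta)$ errors remain $O(\eta)$ after division by $s$, and $ds-2\le-1/6$.

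First suppose that $\psi(s)\gtrsim A+2m(s)$ for some $A\ge0$. Then $\psi(s)=v(h,s)-2h$ for some $h\ge s$, and

$$a(h,s)\gtrsim A+2h+s,\qquad a(h,s)+m(s)\le11s.$$

With $z=A/s$ and $\lambda=h/s\ge1$, these give $z+2\lambda\lesssim9$. In particular $z\lesssim7$, and

$$\frac{a(h,h)}h\gtrsim2+\frac{z+1}\lambda\gtrsim\frac{20}{9-z}\ge z-0.06. \tag{5}$$

Now take a scale $r$, and put $s=r+2\eta$ and $A=a(r,r)$. By Lemma 5.3(a), the preceding paragraph applies. Let $s'$ be $(s+2h)/3$, rounded to $\Gamma$, and use Lemma 5.3(b).

Under its second alternative,

$$\frac{a(h+\eta,h+\eta)}{h+\eta}\gtrsim\frac83+\frac{z+1/3}{\lambda}\gtrsim\frac23+\frac{56}{3(9-z)}\ge z+0.307.$$

Under its first alternative, the first paragraph applies at $s'$ with $A'=a(h,s)$, where

$$\frac{A'}{s'}\gtrsim3+\frac{3z}{1+2\lambda}\gtrsim\frac{30}{10-z}\ge z+0.95.$$

Eq. (5) then yields a scale $h'$ with $a(h',h')/h'\gtrsim z+0.89$. The last inequality in each of the three displays is an instance of $u+c/u\ge2\sqrt c$.

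For small $\eta$, either alternative gives a scale $r'\in[r,25r]$ with

$$a(r',r')/r'\ge a(r,r)/r+0.3.$$

Start at the first grid point above $25^{-25}$ and repeat 24 times. The ratio reaches 7.2, which contradicts $z\lesssim7$. □

**THEOREM 6.2.** *If $d\in\{5,6\}$, then $\alpha\le\alpha_d$.*

PROOF. Suppose that $\alpha>\alpha_d$, and define

$$\kappa_0=\frac{2\alpha}{\alpha+4}=\frac{2\beta}{1-\beta},\qquad q=\kappa_0+2,\qquad\rho=\frac{2q}d<1.$$

By Eq. (1),

$$\delta:=\alpha-1+\rho-\kappa_0=\frac{d\alpha^2+(d+8)\alpha+16-4d}{d(\alpha+4)}>0.$$

We take $\eta$ small compared with $\delta$. We shall use three numerical inequalities:

$$d-1-\alpha\le(d+1)\rho,\qquad d-4-2\alpha\le q/2,\qquad d-2-2\alpha\le\kappa_0+4\rho. \tag{6}$$

Their left sides decrease in $\alpha$ and their right sides increase, so it suffices to check them at $\alpha_d$. The values, rounded, are as follows.

| $d$ | First | Second | Third |
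|---|---|---|---|
| 5 | $3.72\le5.11$ | $0.44\le1.06$ | $2.44\le3.54$ |
| 6 | $4.53\le5.16$ | $1.05\le1.11$ | $3.05\le3.16$ |

*A bound on $a$.* Let $\rho\le h\le1-5\eta$, and let $u>h$ be the first grid point with $n(u)>n(h)$. Since $\alpha>1/5$, Lemma 5.1(a) gives $u\le1-\eta$. The scale $s=u+\eta$ is active, with $m(s)\gtrsim\alpha-1+s$ and $s\lesssim1-\alpha+n(h)$. By Lemma 5.3(a),

$$a(h,h)\lesssim\psi(s)-2m(s).$$

Terms of $\psi$ with $h'>1-5\eta$ are $\lesssim ds-2$. Taking $h=1-5\eta$ therefore shows that $a\lesssim d-2-2\alpha$ whenever both arguments are at most $1-5\eta$. Substituting this bound into $\psi(s)$ gives, for general $h$,

$$a(h,h)\lesssim\max\{(d-2)s-2\alpha,\ d-1-3\alpha-3s\}.$$

By the first inequality in (6), the first term is the larger.

Let $\rho'$ be $\rho$ rounded up to $\Gamma$, and write $\kappa=n(\rho')=\kappa_0+\delta+\xi$. By Lemma 5.1(a), $\xi\ge0$ and $n(h)\le\kappa+h-\rho$ for $h\ge\rho'$. Let $w\le\rho'$ be the first grid point with $n(w)=\kappa$. Then $w\ge\kappa/\alpha$. The preceding bound and monotonicity give, for all $h\le1-5\eta$,

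$$a(h,w+\eta)\lesssim(d-2)\min\{1,\max(h,\rho)+\xi\}-2\alpha. \tag{7}$$

*Application of the walk.* Let $H$ be the first grid point that is at least

$$\max\{w,\ dw/2-\kappa-1+C_1\eta\},$$

where $C_1$ is a large constant. Then $H\lesssim\max(\rho,1-\delta)$. Since $\kappa>\kappa_0$, Lemma 5.4 applies.

Because $m(w+\eta)\ge\kappa$, our choice of $H$ prevents the first alternative from holding through the term $d(w+\eta)-2$ of $\psi$, or through a term with $h>1-5\eta$. Hence one of the following holds:

$$a(h,w+\eta)\gtrsim\kappa+2H+2h\quad\text{for some }h\in[H,1-5\eta]; \tag{8}$$

$$a(h,w+\eta)\gtrsim\kappa+4w\quad\text{for }h=H+\eta. \tag{9}$$

We show that both fail, by a margin of at least $\delta-O(\eta)$.

*Case 1: $h\le\rho+2\eta$.* The right sides of (8) and (9) are at least

$$\kappa(1+4/\alpha)\ge2+5(\delta+\xi).$$

Since $(d-2)\rho-2\alpha=2-2\delta$, Eq. (7) shows that the left sides are $\lesssim2+4\xi$.

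*Case 2: $h>\rho+2\eta$ in (8).* By Eq. (7) and the second inequality in (6),

$$a(h,w+\eta)-2h\lesssim d-4-2\alpha+2\xi\le q/2+2\xi.$$

On the other hand, $\kappa+2H\ge\kappa(1+2/\alpha)\ge q/2+3(\delta+\xi)$.

*Case 3: $h>\rho+2\eta$ in (9).* Here $H>w$, so $w\gtrsim2(H+\kappa+1)/d$. Let $t=\min(1,H+\xi)$. The left side of (9) is $\lesssim(d-2)t-2\alpha$. The right side is

$$\gtrsim\kappa_0+\delta+8(t+\kappa_0+1)/d.$$

The first expression minus the second increases with $t$. At $t=1$ it is at most $-\delta$, by the third inequality in (6).

Each case is a contradiction. □

We can now complete the proof of Theorem 2.1. Part (c) was proved in Section 3. Lemma 4.1 and Theorem 6.1 give part (a) for $d\le11$. For $d\ge12$, part (a) follows from Lemma 4.1, the bound $\alpha\le1$, and part (c). Lemma 4.1, Theorem 6.2, and part (c) give part (b).

*Remarks.*

(1) For $d=7,\dots,11$, the lower bounds $2+\alpha_d$ are approximately 2.620, 2.732, 2.820, 2.892, and 2.951. We do not know whether they are tight, and we have not computed $\delta_d$.

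(2) The upper bounds concern exponents. They are proved by showing that any algorithm with a larger exponent can be improved, and we make no claim about performance at practical budgets. The lower bound uses the independence in Assumption 2 and does not cover common random numbers.

## REFERENCES

Aaronson, S. 2006. Lower bounds for local search by quantum arguments. *SIAM J. Comput. 35*, 804–824.

Aldous, D. 1983. Minimization algorithms and random walk on the d-cube. *Ann. Probab. 11*, 403–413.

Andersen, R., Chung, F., and Lang, K. 2006. Local graph partitioning using PageRank vectors. In *Proceedings of the IEEE Symposium on Foundations of Computer Science*, 475–486.

arXiv:2612.42959. Finding stationary points in fixed dimension: The optimality of gradient descent and the power of randomization. Preprint.

arXiv:2612.46252. Randomized query complexity for box-constrained first-order stationarity in fixed dimension with an exact second-order oracle. Preprint.

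Du, J. and Hong, L. J. 2026. Understanding the variance dichotomy in continuous simulation optimization: A minimax lower bound perspective. arXiv:2604.13965.

Ekeland, I. 1974. On the variational principle. *J. Math. Anal. Appl. 47*, 324–353.

Even-Dar, E., Mannor, S., and Mansour, Y. 2006. Action elimination and stopping conditions for the multi-armed bandit and reinforcement learning problems. *J. Mach. Learn. Res. 7*, 1079–1105.

Garg, N. and Könemann, J. 2007. Faster and simpler algorithms for multicommodity flow and other fractional packing problems. *SIAM J. Comput. 37*, 630–652.

Hong, L. J. and Nelson, B. L. 2006. Discrete optimization via simulation using COMPASS. *Oper. Res. 54*, 115–129.

Hong, L. J. and Nelson, B. L. 2007. A framework for locally convergent random-search algorithms for discrete optimization via simulation. *ACM Trans. Model. Comput. Simul. 17*, 4, Article 19.

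Kaufmann, E., Cappé, O., and Garivier, A. 2016. On the complexity of best-arm identification in multi-armed bandit models. *J. Mach. Learn. Res. 17*, 1–42.

Leighton, T. and Rao, S. 1999. Multicommodity max-flow min-cut theorems and their use in designing approximation algorithms. *J. ACM 46*, 787–832.

Nguyen, T., Shameli, A., Abbasi-Yadkori, Y., Rao, A., and Kveton, B. 2019. Sample efficient graph-based optimization with noisy observations. In *Proceedings of AISTATS*, PMLR 89, 3333–3341.

Sun, X. and Yao, A. C.-C. 2009. On the quantum query complexity of local search in two and three dimensions. *Algorithmica 55*, 576–600.

Xu, J., Nelson, B. L., and Hong, L. J. 2010. Industrial strength COMPASS: A comprehensive algorithm and software for optimization via simulation. *ACM Trans. Model. Comput. Simul. 20*, 1, Article 3.

Zhang, H., Zheng, Z., and Lavaei, J. 2023. Gradient-based algorithms for convex discrete optimization via simulation. *Oper. Res. 71*.

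Zhang, S. 2006. New upper and lower bounds for randomized and quantum local search. arXiv:quant-ph/0603034.
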